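# Square-root quantum algorithms for the entropy of linear families of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** With purified quantum queries, estimating the entropy of a distribution on $n$ points costs about $\sqrt n$ queries, and estimating that of an $n$-dimensional state costs about $n$. We show that these are two cases of one law. Suppose the input lies in a known $m$-dimensional linear space of Hermitian matrices, with unknown eigenbasis and arbitrary rank. Our main results are:

- an $\widetilde O(\sqrt m)$-query algorithm for the von Neumann entropy, for every such space, with an optimal trade-off between queries and large additive errors;
- a $\gamma$-multiplicative estimator with $\widetilde O\big(m^{(1+\eta)/(1+\gamma^2)}\big)$ queries for every such space, and with $\widetilde O\big(m^{(1+\eta)/2\gamma^2}\big)$ queries for every sparsity pattern, symmetry or commuting family. Here the entropy is assumed to be at least $2\gamma^2/\eta$.

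The dimension $n$ enters only through logarithms. We also prove that $\sqrt m$ is the right order for every symmetry and every bandwidth, and that the law fails without linearity.

## 1 Introduction

The von Neumann entropy $S(\rho)=-\operatorname{Tr}\rho\ln\rho$ measures the compressibility of a quantum source and the entanglement of a bipartite pure state. In practice one often knows something about $\rho$ before estimating it. It may respect a symmetry, have a known pattern of zero entries, or be a mixture of known signal states with unknown weights. Each of these promises is a system of linear equations on $\rho$.

Gur, Hsieh and Subramanian [GHS21] gave multiplicative estimators for two kinds of input: diagonal states and arbitrary states. They trace the difference between their two bounds to whether the eigenbasis is known. The additive complexities, now known to be $\widetilde\Theta(\sqrt n)$ and $\widetilde\Theta(n)$, show the same divide.

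There is another way to read these numbers. A diagonal state has about $n$ free parameters and an arbitrary state has about $n^2$, so both complexities are the square root of the parameter count. The two explanations disagree already for tridiagonal states, which have $O(n)$ parameters and an unknown eigenbasis. This leads to our question:

> *Is the cost of entropy estimation governed by the number of free parameters, even when the eigenbasis is unknown?*

### 1.1 Main results

The answer is yes for all linear promises. A *linear family* is a known real subspace $\mathcal V$ of the $n\times n$ Hermitian matrices, and $m=\dim\mathcal V$. The input is a state $\rho\in\mathcal V$, given by a purified query oracle.

#### 1.1.1 Additive estimates

**Theorem 1.** *For every linear family, $S(\rho)$ can be estimated*

1. *to additive error $\epsilon\in(0,1]$ with $\widetilde O(\sqrt m/\epsilon^2)$ queries;*
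2. *to additive error $\Delta\ge1$ with $\widetilde O(1+\sqrt m\,e^{-\Delta})$ queries.*

#### 1.1.2 Multiplicative estimates

We single out three kinds of family.

- A *sparse* family consists of all Hermitian matrices vanishing outside a known symmetric set $E\subseteq[n]^2$. Here $m=|E|$.
- A *symmetric* family consists of all Hermitian matrices commuting with a known group of unitaries.
- A *commuting* family is any linear family whose elements commute with each other.

**Theorem 2.** *Let $\gamma>1$ and $0<\eta\le\gamma^2-1$, and suppose $S(\rho)\ge2\gamma^2/\eta$. A $\gamma$-multiplicative estimate of $S(\rho)$ can be obtained with*

1. *$\widetilde O\big(m^{(1+\eta)/(1+\gamma^2)}\big)$ queries, for every linear family;*
2. *$\widetilde O\big(m^{(1+\eta)/2\gamma^2}\big)$ queries, for every sparse, symmetric or commuting family.*

Thus the bound that [GHS21] obtain for distributions on $m$ points holds for density matrices with $m$ allowed entries, wherever those entries are placed.

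#### 1.1.3 Lower bounds

**Theorem 3.**

1. *For every symmetric family, additive error $1$ requires $\Omega(\sqrt m/\log^{4}m)-O(\log n)$ queries.*
2. *For every $1\le b\le n$, additive error $1$ on the banded family $E=\{(i,j):|i-j|<b\}$ requires $\Omega(\sqrt{nb}/\log^3n)$ queries.*

Known lower bounds imply that the exponents in Theorem 1(2) and, as $\eta\to0$, in Theorem 2(2) are optimal in the worst case (Section 4.2). We do not know whether Theorem 2(1) is optimal. Section 4.3 shows that a nonlinear family whose members have $O(m\log m)$-bit descriptions can require $m$ queries.

#### 1.1.4 Applications

**Banded states:** Bandwidth $b$ costs $\widetilde\Theta(\sqrt{nb})$ queries. In particular, tridiagonal states are as easy as classical distributions, up to logarithms.

**Quantum sources:** The entropy of an unknown mixture of $m$ known states costs $\widetilde O(\sqrt m)$ queries. The states may be mixed and non-orthogonal, and the oracle need not reveal which one was emitted.

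**Channel outputs:** If $\rho$ is the output of a known channel on an unknown $d$-dimensional input, then $\widetilde O(d)$ queries to the output alone suffice, whatever its rank.

### 1.2 Related work

Table 1 compares our bounds with those that, to our knowledge, follow from earlier work.

| Family | Parameters | Earlier bound | This work |
|---|---|---|---|
| Diagonal states | $n$ | $\widetilde\Theta(\sqrt n)$ [LW19, GL20, BKT20] | same |
| All states | $n^2$ | $\widetilde\Theta(n)$ [GL20, Wan26] | same |
| Bandwidth $b$ | $\Theta(nb)$ | $\widetilde O(n)$ | $\widetilde\Theta(\sqrt{nb})$ |
| Mixtures of $m$ known pure states | $\le m$ | $\widetilde O(\min\{m,n\})$ [HLZ+26] | $\widetilde O(\sqrt m)$ |
| Any linear family | $m$ | $\widetilde O(n)$ | $\widetilde O(\sqrt m)$ |

*Table 1: Purified queries for constant additive error.*

Multiplicative entropy estimation, by separating heavy elements from light ones, is due to Batu, Dasgupta, Kumar and Rubinfeld [BDKR05]. The best general additive bounds we know are $\widetilde O(\sqrt n/\epsilon)$ for distributions [SJ25] and $\widetilde O(r/\epsilon)$ for states of rank $r$ [HLZ+26]. They have a better dependence on $\epsilon$ than ours, which we have not optimised. Nearly optimal lower bounds for unrestricted states were proved by Fanizza, O'Donnell and Wadhwa [FOW26] and by Wang [Wan26].

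Our algorithm builds on two existing ideas. Its quantum walk is an operator-valued version of the mean-estimation walk of Kothari and O'Donnell [KO23]. Its reference state comes from a determinant optimisation in the manner of Kiefer and Wolfowitz [KW60] and Lewis [Lew78], whose lemma also has Schatten-class versions (see [NPS20]). The new steps are an exact formula for the operator-valued walk and a variance bound at every spectral scale. Together they apply even though the reference state need not commute with $\rho$.

## 2 Preliminaries and notation

Entropies are in nats. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. For an operator $A$, let $\operatorname{Re}A=(A+A^\dagger)/2$ and $\operatorname{Im}A=(A-A^\dagger)/2i$. Partial traces over the first and second tensor factors are $\operatorname{Tr}_1$ and $\operatorname{Tr}_2$. The notation $\widetilde O$ hides powers of $\log n$ and $\log(1/\epsilon)$.

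### 2.1 Estimates and input model

A $\gamma$-multiplicative estimate of $S$ is a number in $[S/\gamma,\gamma S]$. Algorithms succeed with probability at least $2/3$, which taking medians improves.

The oracle is a unitary $U_\rho$ such that $|\psi\rangle=U_\rho|0\rangle$ is an arbitrary purification of $\rho$. A query is a possibly controlled use of $U_\rho$ or $U_\rho^\dagger$. We count only queries, so operations depending on $\mathcal V$ alone are free.

### 2.2 Algorithmic tools

**Amplitude estimation [BHMT02]:** The mean of a circuit with output in $\{-1,0,1\}$ can be estimated to error $\delta$, with probability $0.9$, by $O(1/\delta)$ coherent runs of the circuit and its inverse. Random choices inside the circuit are made in superposition.

**Spectral weights:** For $\sigma\succeq0$ and $\lambda>0$, define

$$F_\sigma(\lambda)=\operatorname{Tr}\frac{\sigma}{1+\sigma^2/\lambda^2},\qquad G_\sigma(\lambda)=\operatorname{Tr}\min(\sigma,\lambda).$$

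Both are smoothed versions of the weight of the eigenvalues below $\lambda$. They are nondecreasing in $\lambda$, and satisfy $F_\sigma\le G_\sigma\le\operatorname{Tr}\sigma$ and $F_\sigma(\lambda)\le n\lambda/2$. For a state $\rho$ and $\Lambda\ge0$, integrating one eigenvalue at a time gives

$$\int_{-\Lambda}^\infty F_\rho(e^{-\ell})\,d\ell=S(\rho)+\Lambda+\tfrac12\operatorname{Tr}\rho\ln(1+e^{-2\Lambda}\rho^2),\tag{2.1}$$

$$\int_\Lambda^\infty F_\rho(e^{-\ell})\,d\ell\le\tfrac12ne^{-\Lambda},\tag{2.2}$$

$$\int_0^\infty G_\rho(\sqrt2e^{-\ell})\,d\ell=S(\rho)+1+\tfrac12\ln2.\tag{2.3}$$

These integrands are $1$-Lipschitz in $\ell$.

**Fact 1.** *Let $\Pi$ be a projector of corank $k$, and let $\sigma=\Pi\rho\Pi$. Then $|F_\rho(\lambda)-F_\sigma(\lambda)|\le k\lambda/2$ and $G_\sigma(\lambda)\le G_\rho(\lambda)$.*

*Proof.* For $y>0$, let $N_\rho(y)$ count the eigenvalues of $\rho$ above $y$. Cauchy interlacing gives $0\le N_\rho-N_\sigma\le k$. For Lipschitz $f$ with $f(0)=0$,

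$$\operatorname{Tr}f(\rho)-\operatorname{Tr}f(\sigma)=\int_0^\infty f'(y)\,\big(N_\rho(y)-N_\sigma(y)\big)\,dy.$$

The function $y/(1+y^2/\lambda^2)$ rises to $\lambda/2$ and then falls to $0$, which gives the first claim. The function $\min(y,\lambda)$ is nondecreasing, which gives the second. ∎

## 3 Estimating entropy in a linear family

The identity $\operatorname{Tr}_1[(\rho\otimes I)\,\mathrm{SWAP}]=\rho$ lets one copy of $\rho$ act as an operator on another [LMR14]. In a linear family the identity is needed only on $\mathcal V$, so the swap can be replaced by an operator with a much smaller second moment.

**Definition 1.** Let $\nu$ be a density matrix and $T$ a Hermitian operator on $\mathbb C^n\otimes\mathbb C^n$. For $\theta>0$, let $\Pi_\theta$ project onto the eigenspaces of $\nu$ with eigenvalue at most $\theta$, and put $T_\theta=(I\otimes\Pi_\theta)T(I\otimes\Pi_\theta)$. The pair $(\nu,T)$ is a *kernel* for $\mathcal V$ if

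- **(K1)** $\operatorname{Tr}_1[(X\otimes I)T]=X$ for every $X\in\mathcal V$;
- **(K2)** $\operatorname{Tr}_2(T_\theta^2)\preceq2m\theta\,I$ for every $\theta>0$.

The kernel is *bounded* if also $\|T\|\le2$.

Since $\operatorname{Tr}\nu=1$, the corank of $\Pi_\theta$ is at most $1/\theta$. So for a state $\rho\in\mathcal V$ and $\sigma=\Pi_\theta\rho\Pi_\theta$, properties (K1), (K2) and Fact 1 give

$$\operatorname{Tr}_1[(\rho\otimes I)T_\theta]=\sigma,\qquad \operatorname{Tr}[(\rho\otimes I)T_\theta^2]\le2m\theta,\qquad |F_\rho(\lambda)-F_\sigma(\lambda)|\le\frac\lambda{2\theta}.\tag{3.1}$$

For $0<\lambda'\le\lambda\le1$, define three costs:

$$c_1=\frac1\lambda,\qquad c_2=\sqrt{\frac{m\lambda'}{\lambda}},\qquad c_3=\frac1{\sqrt\lambda}+\frac{\sqrt m\,\lambda'}{\lambda}.$$

Let $c(\lambda,\lambda')=\min\{c_1,c_2,c_3\}$ if $\mathcal V$ has a bounded kernel, and $c(\lambda,\lambda')=\min\{c_1,c_2\}$ otherwise. Theorem 1(2) and Theorem 2 will follow from one lemma.

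**Lemma 1.** *Let $a\ge1$, $g\ge0$ and $c^*=\sup_{0<\lambda\le1}c(\lambda,e^{-g}\lambda^a)$. With $\widetilde O(1+c^*)$ queries one can find $\widehat S$ such that*

$$\widehat S\le S(\rho)\le a(\widehat S+2)+g.$$

### 3.1 Constructing kernels

**Lemma 2.** *Every linear family has a kernel.*

*Proof.* For $\nu\succ0$, let $\mathcal J_\nu(X)=(\nu X+X\nu)/2$. This map is self-adjoint and positive definite on Hermitian matrices. So $\langle X,Y\rangle_\nu=\operatorname{Tr}X\mathcal J_\nu^{-1}(Y)$ is a real inner product, the quantum Fisher metric. In an eigenbasis of $\nu$,

$$\langle X,X\rangle_\nu=\sum_{i,j}\frac{2|X_{ij}|^2}{\nu_i+\nu_j}.\tag{3.2}$$

Let $\Phi(\nu)$ be the log-determinant of the Gram matrix of a fixed basis of $\mathcal V$. Changing that basis adds a constant to $\Phi$. Choose $\nu$ to minimise $\Phi$ over the compact convex set of states with $\nu\succeq I/2n$.

Let $B_1,\dots,B_m$ be an orthonormal basis of $\mathcal V$ for this inner product, and put

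$$M_k=\mathcal J_\nu^{-1}(B_k),\qquad Z=\sum_kM_k^2,\qquad T=\sum_kM_k\otimes B_k.$$

For $X\in\mathcal V$ we have $\operatorname{Tr}_1[(X\otimes I)T]=\sum_k\langle X,B_k\rangle_\nu B_k=X$, which is (K1).

We next bound $Z$. First, $\operatorname{Tr}\nu Z=\sum_k\langle B_k,B_k\rangle_\nu=m$. The derivative of $\mathcal J_\nu^{-1}$ in a direction $H$ is $-\mathcal J_\nu^{-1}\mathcal J_H\mathcal J_\nu^{-1}$. Hence the derivative of $\Phi$ is

$$-\sum_k\operatorname{Tr}M_k\mathcal J_H(M_k)=-\operatorname{Tr}HZ.$$

By minimality, $\operatorname{Tr}\nu'Z\le m$ for every feasible $\nu'$. Taking $\nu'=\frac12|x\rangle\langle x|+I/2n$ for an arbitrary unit vector $x$ gives $Z\preceq2mI$.

Finally, $\operatorname{Tr}_2(T_\theta^2)=\sum_{k,l}\Gamma_{kl}M_kM_l$, where $\Gamma_{kl}=\operatorname{Tr}(\Pi_\theta B_k\Pi_\theta B_l)$ is real and symmetric. By (3.2), $\|\Pi_\theta X\Pi_\theta\|_2^2\le\theta\langle X,X\rangle_\nu$, so $\Gamma\preceq\theta I$. Therefore $\sum_{k,l}(\theta I-\Gamma)_{kl}M_kM_l$ is a sum of squares of Hermitian matrices. This gives $\operatorname{Tr}_2(T_\theta^2)\preceq\theta Z\preceq2m\theta I$. ∎

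**Lemma 3.** *Sparse, symmetric and commuting families have bounded kernels.*

*Proof.* **Sparse:** Let $d_i=|\{j:(i,j)\in E\}|$, and take

$$\nu=\operatorname{diag}(d_i/m),\qquad T=\sum_{(i,j)\in E}|j\rangle\langle i|\otimes|i\rangle\langle j|.$$

This is the swap restricted to the pairs in $E$, so $\|T\|\le1$ and (K1) holds. The operator $T_\theta^2$ projects onto the pairs in $E$ with $d_i,d_j\le m\theta$. Its partial trace is diagonal, with entries at most $m\theta$.

**Symmetric:** By Schur's lemma, $\mathbb C^n=\bigoplus_j\mathbb C^{b_j}\otimes\mathbb C^{k_j}$ and $\mathcal V=\{\bigoplus_jX_j\otimes I\}$, with $m=\sum_jb_j^2$. Let $\nu$ be the scalar $b_j/(mk_j)$ on block $j$. On the tensor product of block $j$ with itself, let $T$ be $1/k_j$ times the swap of the two factors $\mathbb C^{b_j}$. Elsewhere let $T=0$.

Then $\|T\|\le1$ and (K1) holds. On a block kept by $\Pi_\theta$, the operator $\operatorname{Tr}_2(T_\theta^2)$ is the scalar $b_j/k_j\le m\theta$. On the other blocks it vanishes.

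**Commuting:** Diagonalise $\mathcal V$, so that $m\le n$. Repeat the proof of Lemma 2, minimising over diagonal $\nu$ only. All matrices are now diagonal, so testing with basis vectors still gives $Z\preceq2mI$, and we obtain a kernel.

The $m$ vectors $(\sqrt{\nu_x}M_k(x))_{x\in[n]}$ are orthonormal, so $\nu_xZ_x\le1$. By Cauchy–Schwarz, each diagonal entry of $T$ satisfies

$$\Big|\nu_x\sum_kM_k(y)M_k(x)\Big|^2\le\nu_x^2Z_xZ_y\le2m\nu_x.$$

It remains to show $\nu_x\le1/m$. This is clear if $\nu_x=1/2n$. Otherwise weight can be moved from $x$ to any other point, so minimality forces $Z_x=\max_yZ_y\ge\operatorname{Tr}\nu Z=m$. Then $\nu_x\le1/Z_x\le1/m$. ∎

### 3.2 Estimating the weight of the light eigenvalues

In this subsection, $\Pi$ is a known projector with range $\mathcal B$, and $\sigma=\Pi\rho\Pi$ is viewed as an operator on $\mathcal B$. Let $T$ be any known Hermitian operator on $\mathbb C^n\otimes\mathcal B$ with $\operatorname{Tr}_1[(\rho\otimes I)T]=\sigma$. Write $v=\operatorname{Tr}[(\rho\otimes I)T^2]$.

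Fix $\lambda>0$ and $q\ge2$. We work on the registers of $|\psi\rangle$ together with a probe register $\mathcal B$. The operator $T$ acts on the system register of $|\psi\rangle$ and on the probe. Define

$$P=|\psi\rangle\langle\psi|\otimes I,\qquad Q=I-P,\qquad Y=\frac{T}{q\lambda},\qquad W=(P-Q)\,\frac{1-iY}{1+iY}.$$

The unitary $W$ costs two queries. With $\mu=1/q$ and $s=(1-\mu)/(1+\mu)$, define a probability distribution on the nonnegative integers by

$$\pi_0=\frac{1-s-\mu}{1-\mu}=\frac1{q+1},\qquad \pi_k=\frac{(1-s)s^k}{1-\mu}\quad(k\ge1).$$

> **Algorithm 1:** $\mathrm{Light}(\Pi,T,\lambda,q,\delta)$
>
> 1. Draw $k\sim\pi$. If $k\ge q\ln(2/\delta)$, output $0$.
> 2. Prepare a copy of $\rho$ as the probe and measure $\{\Pi,I-\Pi\}$. On the second outcome, output $0$.
> 3. Prepare a fresh $|\psi\rangle$, run the Hadamard test for $W^k$, and output its result $\pm1$.

**Complexity:** For $0<\delta<1/2$, the algorithm makes $O(q\log(1/\delta))$ queries.

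**Correctness:** Step 1 aborts with probability at most $\delta$, because $s\le e^{-2/q}$. So the mean output is within $\delta$ of

$$L=\sum_{k\ge0}\pi_k\operatorname{Re}\operatorname{Tr}\big[(|\psi\rangle\langle\psi|\otimes\sigma)W^k\big].$$

**Lemma 4.** *The number $L$ satisfies the following.*

- *(a) $|L-F_\sigma(\lambda)|\le\min\big\{v/(q^2\lambda),\ \|T\|^2/(q\lambda)^2\big\}$.*
- *(b) $L\ge F_\sigma(\lambda')-\lambda'v/(q\lambda)^2$ whenever $0<\lambda'\le\lambda$.*
- *(c) If $\|T\|\le q^2\lambda$, then $L\le G_\sigma(\sqrt2\lambda)$.*

*Proof.* Identify the range of $P$ with $\mathcal B$, and write $Y_{PP},Y_{PQ},Y_{QP},Y_{QQ}$ for the blocks of $Y$. The hypothesis on $T$ says that $Y_{PP}=\mu\sigma/\lambda$. Set

$$D=1+i\sigma/\lambda,\qquad \Sigma=Y_{PQ}(1+i\mu Y_{QQ})^{-1}Y_{QP},\qquad A=D+\Sigma.$$

Since $\operatorname{Re}\Sigma\succeq0$, we have $\operatorname{Re}A\succeq I$. Hence $A$ is invertible, $\|A^{-1}\|\le1$ and $\operatorname{Re}(A^{-1})\succeq0$.

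We first prove the exact formula

$$L=\operatorname{Re}\operatorname{Tr}(\sigma A^{-1}).\tag{3.3}$$

Expanding the definition of $W$ gives

$$(1-sW)(1+iY)=(1+s)N,\qquad\text{where } N=P(\mu+iY)+Q(1+i\mu Y).$$

The left side is invertible, and therefore

$$R:=(1-s)\sum_{k\ge0}s^kW^k=\mu(1+iY)N^{-1}.$$

For $x$ in the range of $P$, let $u=\mu N^{-1}x$. The $Q$-component of $Nu=\mu x$ gives

$$Qu=-i\mu(1+i\mu Y_{QQ})^{-1}Y_{QP}Pu.$$

The $P$-component is $\mu Pu+iPYu=\mu x$. Substituting for $Qu$ turns it into $A\,Pu=x$. It follows that

$$PRx=Pu+iPYu=\mu x+(1-\mu)A^{-1}x.$$

As $\sum_k\pi_kW^k=(R-\mu)/(1-\mu)$, this proves (3.3).

Next, we have

$$\|\Sigma\|_1\le\|Y_{QP}\|_2^2\le\operatorname{Tr}PY^2P=\frac v{(q\lambda)^2},\qquad \|\Sigma\|\le\frac{\|T\|^2}{(q\lambda)^2}.$$

Since $A^{-1}-D^{-1}=-D^{-1}\Sigma A^{-1}$, every operator $\xi$ satisfies

$$\big|\operatorname{Tr}\xi(A^{-1}-D^{-1})\big|\le\frac{\min\{\|\xi D^{-1}\|\,v,\ \|\xi\|_1\|T\|^2\}}{(q\lambda)^2}.\tag{3.4}$$

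For (a), take $\xi=\sigma$. Then $\operatorname{Re}\operatorname{Tr}\sigma D^{-1}=F_\sigma(\lambda)$, while $\|\sigma D^{-1}\|\le\lambda$ and $\|\sigma\|_1\le1$.

For (b), take

$$\xi=\sigma\,\frac{1+\sigma^2/\lambda^2}{1+\sigma^2/\lambda'^2}.$$

Then $0\preceq\xi\preceq\sigma$, so $L\ge\operatorname{Re}\operatorname{Tr}\xi A^{-1}$. Also $\operatorname{Re}\operatorname{Tr}\xi D^{-1}=F_\sigma(\lambda')$, and

$$\|\xi D^{-1}\|\le\sup_{y\ge0}\frac y{\sqrt{1+y^2/\lambda'^2}}=\lambda'.$$

Now apply (3.4).

For (c), the hypothesis gives $\|\mu Y_{QQ}\|\le1$. For real $t\le1$, the real and imaginary parts of $(1+it)^{-1}$ sum to $(1-t)/(1+t^2)\ge0$. Hence $\operatorname{Re}A+\operatorname{Im}A\succeq\sigma/\lambda$.

Let $x$ be a unit eigenvector of $\sigma$ with eigenvalue $y$. Put $u=A^{-1}x$ and $z=\langle u,x\rangle=\langle u,Au\rangle$. Then

$$\sqrt2\,|z|\ge\operatorname{Re}z+\operatorname{Im}z\ge\frac{\langle u,\sigma u\rangle}\lambda\ge\frac{y|z|^2}\lambda.$$

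Together with $|z|\le1$, this gives $y\,|\langle x,A^{-1}x\rangle|\le\min(y,\sqrt2\lambda)$. Sum over an eigenbasis of $\sigma$ and use (3.3). ∎

### 3.3 Combining the scales

**Lemma 5.** *Let $0<\lambda'\le\lambda\le1$, $0<\delta<1/2$ and $c=c(\lambda,\lambda')$. There is a circuit with $O\big((1+c)\delta^{-1}\log(1/\delta)\big)$ queries and output in $\{-1,0,1\}$ whose mean lies in*

$$\big[F_\rho(\lambda')-2\delta,\ \ G_\rho(\sqrt2\lambda)+2\delta\big].$$

*Proof.* Run Algorithm 1 with $q=2(1+c)/\delta$. It suffices to show that

$$F_\rho(\lambda')-\delta\le L\le G_\rho(\sqrt2\lambda)+\delta.$$

If $c=c_1$, use $\Pi=I$ and $T=\mathrm{SWAP}$. Lemma 4(a) gives $|L-F_\rho(\lambda)|\le\delta$, and $F_\rho(\lambda')\le F_\rho(\lambda)\le G_\rho(\sqrt2\lambda)$.

Otherwise use $\Pi_\theta$ and $T_\theta$ from a kernel, bounded if possible, with $\theta=\lambda'/\delta$. By (3.1) and Fact 1,

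$$v\le2m\lambda'/\delta,\qquad F_\sigma(\lambda')\ge F_\rho(\lambda')-\delta/2,\qquad G_\sigma\le G_\rho.$$

If $c=c_2$, then $v/(q^2\lambda)\le\delta/2$. Both bounds follow from Lemma 4(a) and $F_\sigma(\lambda')\le F_\sigma(\lambda)\le G_\sigma(\sqrt2\lambda)$.

If $c=c_3$, then $\lambda'v/(q\lambda)^2\le\delta/2$ and $q^2\lambda\ge2\ge\|T_\theta\|$. The lower bound follows from Lemma 4(b), and the upper bound from Lemma 4(c). ∎

*Proof of Lemma 1.* Let $\Lambda=\ln(4n)$ and $\delta=1/(40\Lambda)$. Draw $\ell$ uniformly from an equally spaced grid in $[0,\Lambda]$, and run the circuit of Lemma 5 with $\lambda=e^{-\ell}$ and $\lambda'=e^{-g-a\ell}$.

Both bounds in Lemma 5 are $a$-Lipschitz in $\ell$. So for a fine enough grid, their grid averages are within $\delta$ of their averages over $[0,\Lambda]$. Refining the grid costs no queries.

Estimate the mean output to error $\delta$, and multiply by $\Lambda$ to obtain a number $J$. This takes $O((1+c^*)\delta^{-2}\log(1/\delta))$ queries. The errors total at most $4\delta\Lambda=0.1$, so

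$$\frac1a\int_g^{g+a\Lambda}F_\rho(e^{-u})\,du-0.1\ \le\ J\ \le\ \int_0^\infty G_\rho(\sqrt2e^{-\ell})\,d\ell+0.1.$$

By (2.3), $J\le S(\rho)+3/2$. By (2.1) with lower limit $0$, together with (2.2) and $F_\rho\le1$, the integral on the left is at least $S(\rho)-g-1/8$. Hence $S(\rho)\le a(J+1/2)+g$. Output $\widehat S=J-3/2$. ∎

### 3.4 Proving Theorems 1 and 2

**Theorem 1(1):** Put

$$\Lambda=\ln(2n/\epsilon),\qquad \delta=\frac\epsilon{16\Lambda},\qquad q=\frac{2\sqrt m}\delta.$$

Draw $\ell$ from a fine grid in $[-\Lambda,\Lambda]$. Run $\mathrm{Light}(\Pi_\theta,T_\theta,\lambda,q,\delta)$ with $\lambda=e^{-\ell}$ and $\theta=\lambda/\delta$. By (3.1) and Lemma 4(a),

$$|L-F_\rho(\lambda)|\le\frac\lambda{2\theta}+\frac{2m\theta}{q^2\lambda}=\delta.$$

Truncation, the grid and amplitude estimation each add an error of at most $\delta$. We thus obtain $\int_{-\Lambda}^\Lambda F_\rho(e^{-\ell})\,d\ell$ to within $8\delta\Lambda=\epsilon/2$. By (2.1) and (2.2), this integral is within $\epsilon/4$ of $S(\rho)+\Lambda$. The number of queries is $O(\sqrt m\,\delta^{-2}\log(1/\delta))$.

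**Theorem 1(2):** Apply Lemma 1 with $a=1$ and $g=2\Delta-2$, and output $\widehat S+\Delta$. The cost $c_2$ shows that $c^*\le\sqrt m\,e^{1-\Delta}$.

**Theorem 2:** Apply Lemma 1 with $g=0$ and $a=\gamma^2/(1+\eta)\ge1$, and output $\gamma\widehat S$. The entropy promise gives

$$S(\rho)\ge\widehat S\ge\frac{(1+\eta)S(\rho)}{\gamma^2}-2\ge\frac{S(\rho)}{\gamma^2},$$

so the output is correct. It remains to bound $c^*$, where now $\lambda'=\lambda^a$.

For a general family, let $r=m^{1/(1+a)}$, which is at most $m^{(1+\eta)/(1+\gamma^2)}$. If $\lambda\ge1/r$, then $c_1\le r$. Otherwise $c_2=\sqrt{m\lambda^{a-1}}\le r$.

For the families of Lemma 3, let $r=m^{1/2a}=m^{(1+\eta)/2\gamma^2}$. There are three ranges.

- If $\lambda\ge r^{-1}$, then $c_1\le r$.
- If $r^{-2}\le\lambda\le r^{-1}$, then $c_3\le r+r^ar^{-(a-1)}=2r$.
- If $\lambda\le r^{-2}$, then $c_2\le r^ar^{-(a-1)}=r$. ∎

## 4 Lower bounds

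We use the lifting theorem of Tang, Wright and Zhandry [TWZ25], in the form stated in [CWZ25, Theorem 1.1]: *a promise problem on states that requires $t$ copies requires $\Omega(\sqrt t)$ purified queries.*

### 4.1 Symmetric and banded families

The next lemma adapts moment matching along Haar-random directions, used by Wang [Wan26] for unrestricted states, to many blocks. The quadratically spaced nodes follow Špalek's dual polynomial for OR [Špa08].

**Lemma 6.** *Consider block-diagonal states with $M$ blocks of size $b$, where $N=Mb$ is large. Distinguishing $S(\rho)\ge\ln N-1$ from $S(\rho)\le\ln N-6$ requires $\Omega(Mb^2/\log^6N)$ copies.*

*Proof.* **Matching moments:** Put $h=\lceil2\ln N\rceil$ and $r=\lceil4\log_2N\rceil$. On the nodes $z\in\{1\}\cup\{hj^2:1\le j\le r\}$, let $\alpha_z$ be the Lagrange coefficients with $\sum_z\alpha_zp(z)=p(0)$ for all polynomials $p$ of degree at most $r$. Then $\alpha_1>0$, and

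$$|\alpha_{hj^2}|=\frac1{hj^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{hj^2-1}.$$

So the negative coefficients sum to $-\beta$ for some $\beta\le4/h$, and the positive ones sum to $1+\beta$.

Define distributions $\mathsf P_+$ and $\mathsf P_-$ as follows: $\mathsf P_\pm$ gives mass $|\alpha_z|/(2z)$ to each node with $\pm\alpha_z>0$, and its remaining mass to $0$. Their moments of orders $2,\dots,r+1$ agree. Their means are $(1+\beta)/2$ and $\beta/2$.

**The ensembles:** Let $K=\lfloor e^{-35}N\rfloor$. For each $k\le K$, independently draw $z_k\sim\mathsf P_\pm$ and a Haar-random unit vector $v_k$ in a uniformly random block. Put

$$w_k=\frac{z_k}{2K},\qquad X_k=|v_k\rangle\langle v_k|-\frac IN,\qquad \rho=\frac IN+\sum_kw_kX_k.$$

Let $\omega=\sum_kw_k$. If $\omega>1$, replace $\rho$ by $I/N$.

Each $w_k$ is at most $w_*=hr^2/(2K)$. By Hoeffding's inequality, $\omega$ is within $1/h$ of its mean except with probability $2e^{-8K/(hr)^4}=o(1/K)$. This remains true when some $z_k$ follow $\mathsf P_+$ and the rest follow $\mathsf P_-$. Outside the exceptional event, we have $\omega\le1/3$ in every such hybrid, $\omega\ge1/5$ in the $+$ ensemble, and $\omega\le1/\ln N$ in the $-$ ensemble.

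The state $\rho$ mixes $I/N$, with weight $1-\omega$, and a state of rank at most $K$. Hence

$$(1-\omega)\ln N\le S(\rho)\le(1-\omega)\ln N+\omega\ln K+\ln2.$$

So, with probability $1-o(1)$, the two ensembles satisfy the two sides of the promise.

**Indistinguishability:** Switch the $z_k$ from $\mathsf P_+$ to $\mathsf P_-$ one at a time. For one switch, condition on all the other terms, and let $\rho_0$ be their sum together with $I/N$. Except with probability $o(1/K)$, their total weight is at most $1/3$. Then $\rho_0\succeq I/2N$, and no replacement occurs. The switch changes the averaged $t$-copy state by

$$\Xi=\mathbb E_+(\rho_0+wX)^{\otimes t}-\mathbb E_-(\rho_0+wX)^{\otimes t}.$$

Write $(X,X')=\operatorname{Tr}(X\rho_0^{-1/2}X'\rho_0^{-1/2})$, where $X'$ is an independent copy of $X$. Both are traceless, so

$$(\rho_0+wX,\ \rho_0+w'X')=1+ww'(X,X').$$

With $\tau=\rho_0^{\otimes t}$, Hölder's inequality gives

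$$\|\Xi\|_1^2\le\|\tau^{-1/4}\Xi\tau^{-1/4}\|_2^2=\sum_j\binom tj\big(\mathbb E_+w^j-\mathbb E_-w^j\big)^2\,\mathbb E\big[(X,X')^j\big].$$

The term $j=1$ vanishes because $\mathbb EX=0$. The other terms with $j\le r+1$ vanish by moment matching.

Since $\rho_0^{-1}\preceq2NI$, expanding $X$ and $X'$ gives

$$|(X,X')|\le|\langle v|\rho_0^{-1/2}|v'\rangle|^2+4.$$

For a fixed vector $u$ with $\|u\|^2\le2N$, the Haar moments in dimension $b$ give

$$\mathbb E|\langle v|u\rangle|^{2j}\le(2N)^j\Big/\binom{b+j-1}j\le j!\,(2M)^j.$$

By Minkowski's inequality, $\mathbb E|(X,X')|^j\le j!\,(6M)^j$. Therefore, for $t\le1/(12Mw_*^2)$,

$$\|\Xi\|_1^2\le\sum_{j\ge r+2}(6Mtw_*^2)^j\le2^{-r}\le N^{-4}.$$

Summing over the $K$ switches, the two averaged states are $o(1)$ apart in trace norm. Finally, $1/(12Mw_*^2)=\Omega(Mb^2/\log^6N)$. ∎

*Proof of Theorem 3.* By lifting, the problem in Lemma 6 requires $\Omega(b\sqrt M/\log^3N)$ queries. The family of bandwidth $b$ contains $\lfloor n/b\rfloor$ full blocks of size $b$, which proves part 2.

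For part 1, write the family as in Lemma 3 and group the $b_j$ into dyadic ranges. For some $b$, there are $M$ blocks with $b_j\ge b$ and $Mb^2=\Omega(m/\log m)$. The channel $\bigoplus_j\rho_j\mapsto\bigoplus_j\rho_j\otimes I/k_j$ embeds the states of Lemma 6 in the family, and one query to its input simulates one query to its output.

This channel raises the entropy by $\sum_j\operatorname{Tr}(\rho_j)\ln k_j$. Amplitude estimation finds that quantity to error $1$ with $O(\log n)$ queries. Subtracting it from an entropy estimate of error $1$ leaves total error $2$, which resolves the gap of $5$ in Lemma 6. ∎

### 4.2 Optimality of the coarse estimates

This subsection only combines known results. Valiant [Val11] showed that, for fixed $0<\alpha<\beta<1$, distinguishing entropy below $\alpha\ln m$ from entropy above $\beta\ln m$ on $m$ points requires $m^{\alpha/\beta-o(1)}$ samples. By lifting, it requires $m^{\alpha/(2\beta)-o(1)}$ queries on the diagonal family.

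For additive error $\Delta=c\ln m$ with fixed $0<c<1/2$, take $\beta$ close to $1$ and $\alpha$ just below $\beta-2c$. This gives a lower bound of $m^{1/2-c-o(1)}$, matching Theorem 1(2).

For a factor $\gamma$, take $\alpha/\beta$ just below $1/\gamma^2$. This gives $m^{1/2\gamma^2-o(1)}$, matching Theorem 2(2) as $\eta\to0$. The entropy promise is met by tensoring with a uniform distribution of constant size.

### 4.3 Nonlinear families

A state in a linear family is specified to precision $1/\mathrm{poly}(m)$ by $O(m\log m)$ bits. Short descriptions alone do not explain our bounds.

**Proposition 1.** *Fix $\gamma>1$. For every large $m$, there is a set of $2^{O(m\log m)}$ distributions on $m^{O(1)}$ points, all of entropy at least $\ln m$, on which $\gamma$-multiplicative estimation requires more than $m$ queries.*

*Proof.* We use two published facts.

- An $m$-query algorithm has the same output distribution on a $2m$-wise independent function as on a uniformly random one [Zha12].
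- Deciding whether $h:[n]\to[2n]$ is one-to-one or $(n/K)$-to-one requires $\Omega(K^{1/3})$ queries [AS04].

Let $K\in[m^4,2m^4)$ be a power of two, and let $n=K^{\lceil\gamma^2\rceil+1}$. Fix a $K$-element subset $C$ of the field $\mathbb F_n$. Our set consists of the distributions of $f(x)$, where $f$ is a nonconstant polynomial of degree below $2m$, and $x$ is uniform on either $\mathbb F_n$ or $C$.

In the first case the entropy is at least $\ln(n/2m)>\gamma^2\ln K$. In the second it lies in $[\ln(K/2m),\ln K]$. So a $\gamma$-estimator separates the two cases.

Suppose such an estimator makes at most $m$ queries. Given $h$, choose a uniformly random $f:[2n]\to\mathbb F_n$. Run the estimator on the oracle preparing $n^{-1/2}\sum_x|f(h(x))\rangle|x\rangle$. Each query uses $f$ once and $h$ twice.

The distribution of $f\circ h$ is unchanged if we relabel the range of $h$. For the analysis, we may therefore take that range to be $\mathbb F_n$ or $C$. By the first fact, we may then take $f$ to be a random polynomial of degree below $2m$, which is nonconstant with probability $1-o(1)$. So the estimator solves the collision problem with $O(m)$ queries. This contradicts the second fact, since $K^{1/3}\ge m^{4/3}$. ∎

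## 5 Conclusions and outlook

Under any linear promise, entropy can be estimated with a number of queries equal to the square root of the number of parameters, up to logarithms. Knowledge of the eigenbasis is not needed, and the bound is attained by every symmetry and every bandwidth. For multiplicative estimation, the classical exponent $1/2\gamma^2$ extends to all sparse, symmetric and commuting families.

For arbitrary linear families, we have only shown that the worst-case multiplicative exponent lies between $1/2\gamma^2$ and $1/(1+\gamma^2)$. It also remains open whether $\epsilon^{-2}$ in Theorem 1 can be reduced to $\epsilon^{-1}$, and which families admit gate-efficient kernels.
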